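\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ll}{\mathscr{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{\theta_{\mathrm{fast}}}

\title{\bf On the landscape of entropic optimal transport clustering: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the theory of model-based clustering with entropic optimal transport. The main theorem of \citet{mena2026} says that, for separated Gaussian mixtures, the entropic loss has no \emph{many-fit-one} stationary points. We prove it, with the same constants, by applying Jensen's inequality to one hinge function. We also give short proofs of that paper's two theorems on mixtures of two Gaussians, including the exponential convergence of Sinkhorn-EM. These follow from a single-crossing property and Gaussian integration by parts, and use no earlier result on EM. The same arguments give a separation requirement of order $\sqrt{\log K}$ instead of $K$, a faster rate for unequal weights, and an explicit region where Sinkhorn-EM is at least as fast as EM.
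\end{abstract}

\section{Introduction}

Model-based clustering usually proceeds by fitting a mixture with the EM algorithm. Even with unlimited data from well-separated Gaussians, the negative log-likelihood $\ell$ can have poor local minima \citep{jin2016}. A typical one spends several fitted components on a single true cluster, and is called a many-fit-one configuration.

\citet{mena2026} studies an alternative loss $\Ll$, the entropic transport cost between the fitted centers and the data, and the associated Sinkhorn-EM algorithm (SEM). The main result, Theorem 2 there, excludes many-fit-one stationary points of $\Ll$. Theorems 3 and 4 there treat a mixture of two Gaussians: they compare the stationary points of $\Ll$ and $\ell$, and the speeds of SEM and EM.

We prove all three theorems at full strength by shorter arguments. For the main theorem, we observe that stationary centers are conditional means of the data, so they cannot have a larger average than the data under any convex function. A hinge function detects each surplus center, and two inequalities finish the proof. For two Gaussians, we observe that any two responsibility curves of SEM have the same mean and cross exactly once. This determines the sign of the only awkward term in the update. Apart from textbook analysis and probability, we use only the standard duality for entropic transport. No lemma of \citet{mena2026} is assumed.

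Section \ref{sec:loss} recalls the loss and the algorithm. Section \ref{sec:local} presents the main theorem, Section \ref{sec:two} the results for two Gaussians, and Section \ref{sec:disc} their limitations. Complete proofs are in Appendices \ref{app:local} and \ref{app:two}. Appendix \ref{app:extra} proves two refinements on which nothing else depends.

\subsection{Related Work}

The closest work is \citet{mena2026}. Its proof of the main theorem starts from the same first-order conditions as ours. It then derives a balance identity for the sum of all centers, bounds the sum of the centers outside the cover through truncated Gaussian moments, subtracts, counts repeated centers, and reflects the line. We keep the counting step and replace the others by Jensen's inequality. The conditional-mean property that we use is the self-consistency of \citet{tarpey1996}. That it implies domination in convex order is well known in quantization \citep{jourdain2020}, and hinge functions are the classical tests for that order.

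The two-Gaussian theorems first appeared in \citet{mena2020}. In \citet{mena2026}, the rate is obtained by comparison with balanced EM, whose rate is imported from \citet{daskalakis2017}. The argument differentiates the tilted weights implicitly and studies their monotonicity. The comparison with unbalanced EM estimates a sum of exponentials on three ranges, and the result on stationary points draws on \citet{xu2018}. We need none of these steps. When comparing with EM we do follow the original outline: find the sign of the tilt, pair $y$ with $-y$, and compare the two update maps. More recently, \citet{gonzalez2026} proved a contraction for SEM in any dimension, locally and at high signal-to-noise ratio.

Our tools for two Gaussians are also familiar. The single-crossing argument is the cut criterion of \citet{karlin1963}. Gaussian integration by parts is applied to mixtures by \citet{klusowski2016} and \citet{chen2020}, among others. We write responsibilities as hyperbolic tangents with an intercept, as \citet{weinberger2021} do, and we take the bound $1-\tanh u\le e^{-u}$ from the proof in \citet{daskalakis2017}.

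\subsection{Preliminaries}

Let $Y\sim Q_*$ be an observation from a finite Gaussian mixture on $\R^d$. We fit the density $\sum_{k=1}^K\alpha_kq_{\theta_k}$, where $q_x$ is the density of $\mathcal N(x,\sigma^2I_d)$. The variance $\sigma^2$ and the positive weights $\alpha_k$ are fixed. All quantities are population quantities; in particular
\[
\ell(\theta)=-\E\log\sum_{k}\alpha_kq_{\theta_k}(Y).
\]
We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The letter $Z$ denotes a standard normal variable, and $\phi$ its density.

\section{The entropic loss and Sinkhorn-EM}\label{sec:loss}

With $H$ denoting relative entropy, the loss is
\begin{equation}\label{eq:primal}
\Ll(\theta)=\min_{\pi}\Big\{\E_\pi\big[-\log q_{\theta_J}(Y)\big]+H(\pi\,|\,\alpha\otimes Q_*)\Big\},
\end{equation}
where $\pi$ ranges over the joint laws of a label $J\sim\alpha$ and an observation $Y\sim Q_*$. Coupling $Y$ with the center $\theta_J$ instead of the label gives the same value. Indeed, merging labels with equal centers cannot increase $H$, and splitting them independently of $Y$ preserves it.

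The cost is bounded below and integrable, so the standard duality for entropic transport applies \citep[see][]{nutz2021,chewi2024}. It states that
\begin{equation}\label{eq:dual}
\Ll(\theta)=\max_{\omega\in\R^K}\Big\{\sum_k\alpha_k\omega_k-\E\log\sum_k\alpha_ke^{\omega_k}q_{\theta_k}(Y)\Big\},
\end{equation}
that both optima are attained, and that the optimizers satisfy
\begin{equation}\label{eq:resp}
\Psi_k(y):=\pi(J=k\mid Y=y)=\frac{\alpha_ke^{\omega_k}q_{\theta_k}(y)}{\sum_j\alpha_je^{\omega_j}q_{\theta_j}(y)},\qquad \E\Psi_k(Y)=\alpha_k .
\end{equation}

Freeze the optimal $\pi$ and $\omega$ at a given $\theta$. The expressions in braces in \eqref{eq:primal} and \eqref{eq:dual} are then smooth functions of the centers. They enclose $\Ll$ and agree at $\theta$. Hence $\Ll$ is differentiable at $\theta$, and has the same gradient as the first of them:
\begin{equation}\label{eq:grad}
\nabla_{\theta_k}\Ll(\theta)=\frac{\alpha_k}{\sigma^2}\big(\theta_k-\E_\pi[Y\mid J=k]\big).
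\end{equation}

One step of SEM computes \eqref{eq:resp} at the current $\theta$, and moves to the parameter $\theta'$ maximizing $\E\sum_k\Psi_k(Y)\log q_{\theta'_k}(Y)$. One step of EM does the same with $\omega=0$, without the constraint on $\E\Psi_k(Y)$.

\section{On many-fit-one stationary points}\label{sec:local}

In this section $d=1$, $\alpha_k=1/K$, and $Q_*=\frac1K\sum_k\mathcal N(\theta_k^*,\sigma^2)$ with $\theta_1^*<\dots<\theta_K^*$.

\begin{definition}\label{def:cover}
Let $I,G\subseteq[K]$. The centers $(\theta_i)_{i\in I}$ form a \emph{$\delta$-covering} of $(\theta^*_k)_{k\in G}$ if there is a surjection $\tau:I\to G$ with $|\theta_i-\theta^*_{\tau(i)}|\le\delta$ for all $i\in I$.
\end{definition}

This is the property used in the original proof. Definition 1 of \citet{mena2026} is phrased with a partition and, as printed, interchanges the roles of the two sets. Either reading of it supplies such a map $\tau$.

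\begin{theorem}[{\citealp[Theorem 2]{mena2026}}]\label{thm:local}
Let $1\le k_1<K$ and $\Delta=\theta^*_{k_1+1}-\theta^*_{k_1}$. Suppose that $|I|>k_1$ and that $(\theta_i)_{i\in I}$ is a $\delta$-covering of $\theta_1^*,\dots,\theta^*_{k_1}$. Let $0<\gamma<1-k_1/|I|$ and assume
\begin{equation}\label{eq:sep}
\Delta\ge\frac{K\sigma}{\sqrt{2\pi}\,\big((1-\gamma)|I|-k_1\big)}.
\end{equation}
If $\theta$ is a stationary point of $\Ll$, then $\delta\ge\gamma\Delta$.
\end{theorem}

To see the mechanism, charge each center the distance by which it lies to the left of $\theta^*_{k_1+1}$. Up to errors of size $\delta$, a covering pays everything the true centers pay, plus at least $\Delta$ for each surplus center. By Jensen's inequality, a stationary point can exceed the true total only by the contribution of the noise. Appendix \ref{app:local} writes down these two inequalities. They also apply along any direction when $d>1$.

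For one surplus center, \eqref{eq:sep} asks for a gap that grows at least linearly in $K$. Moving the corner of the hinge into the gap improves on this.

\begin{proposition}\label{prop:log}
In Theorem \ref{thm:local}, drop the assumption \eqref{eq:sep}. If $\theta$ is stationary, then
\[
|I|\delta\ge(|I|-k_1)(\Delta-s\sigma)-K\sigma\phi(s)\qquad\text{for all }0\le s\le\Delta/(2\sigma).
\]
In particular, $\Delta\ge\sigma(2\sqrt{2\log K}+1)$ implies $\delta\ge\frac12(1-k_1/|I|)\Delta$.
\end{proposition}

\section{Analysis of two Gaussians with opposite means}\label{sec:two}

We now fit the model
\begin{equation}\label{eq:two}
\alpha^*\mathcal N(\theta,1)+(1-\alpha^*)\mathcal N(-\theta,1),\qquad\theta\in\R,
\end{equation}
to data generated from it with $\theta=\theta^*>0$. The weight $\alpha^*\in(0,1)$ is known. The first result compares the two losses.

\begin{theorem}[{\citealp[Theorem 3]{mena2026}}]\label{thm:unique}
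Fix $\theta^*>0$. Let $A_{\Ll}$ and $A_\ell$ be the sets of weights $\alpha^*$ for which $\theta^*$ is the only stationary point of $\Ll$ and of $\ell$, respectively. Then $A_\ell\subsetneq A_{\Ll}$.
\end{theorem}

The second concerns the algorithms. It is Theorem 4 of \citet{mena2026}, with the rate improved by the factor $2\sqrt{\alpha^*(1-\alpha^*)}\le1$.

\begin{theorem}\label{thm:rate}
From any $\theta^0>0$, the iterates of SEM satisfy
\begin{equation}\label{eq:rate}
|\theta^t_{SEM}-\theta^*|\le\rho^t|\theta^0-\theta^*|,\qquad
\rho=2\sqrt{\alpha^*(1-\alpha^*)}\,\exp\Big(-\frac{\min\{\theta^0,\theta^*\}^2}{2}\Big).
\end{equation}
In addition, some $\tf\in(0,\theta^*)$, determined by $\theta^*$ and $\alpha^*$, has the following property. If SEM and EM start from the same $\theta^0\ge\tf$, then
\begin{equation}\label{eq:fast}
|\theta^t_{SEM}-\theta^*|\le|\theta^t_{EM}-\theta^*|\qquad\text{for all }t\ge0.
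\end{equation}
\end{theorem}

Both theorems are proved in Appendix \ref{app:two}. The proof of \eqref{eq:rate} never estimates the potential $\omega$. It bounds the contraction factor by the error of a soft classifier. The marginal constraint makes the two classes contribute equally to that error, and $\omega$ cancels when the bounds for the two classes are multiplied.

A few more lines make the threshold explicit and independent of the weight.

\begin{proposition}\label{prop:fast}
In Theorem \ref{thm:rate} one can take $\tf=\frac{\sqrt5-1}{2}\,\theta^*$.
\end{proposition}

\section{Discussion and open directions}\label{sec:disc}

The proof of Theorem \ref{thm:local} uses normality of the data only through $\E(-\sigma Z)_+=\sigma/\sqrt{2\pi}$. It therefore extends to a Gaussian model fitted to data with any square-integrable additive noise $\xi$, with $\E(-\xi)_+$ in place of that constant.

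Two limitations remain. Jensen's inequality gives only a necessary condition for stationarity, so it does not classify the local minima of $\Ll$. Also, our single-crossing argument concerns two components on a line, and we do not know its analogue for $K\ge3$.

\begin{thebibliography}{99}\small
\bibitem[Chen et~al.(2020)]{chen2020} Chen, Y., Song, D., Xi, X., and Zhang, Y. (2020). Local minima structures in Gaussian mixture models. arXiv:2009.13040.
\bibitem[Chewi et~al.(2024)]{chewi2024} Chewi, S., Niles-Weed, J., and Rigollet, P. (2024). \emph{Statistical Optimal Transport}. Saint-Flour lecture notes.
\bibitem[Daskalakis et~al.(2017)]{daskalakis2017} Daskalakis, C., Tzamos, C., and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. \emph{Conference on Learning Theory}. arXiv:1609.00368.
\bibitem[Gonzalez and Mena(2026)]{gonzalez2026} Gonzalez, T. and Mena, G. (2026). Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647.
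\bibitem[Jin et~al.(2016)]{jin2016} Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.~J., and Jordan, M. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. arXiv:1609.00978.
\bibitem[Jourdain and Pag\`es(2020)]{jourdain2020} Jourdain, B. and Pag\`es, G. (2020). Quantization and martingale couplings. arXiv:2012.10370.
\bibitem[Karlin and Novikoff(1963)]{karlin1963} Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, 13:1251--1279.
\bibitem[Klusowski and Brinda(2016)]{klusowski2016} Klusowski, J.~M. and Brinda, W.~D. (2016). Statistical guarantees for estimating the centers of a two-component Gaussian mixture by EM. arXiv:1608.02280.
\bibitem[Mena(2026)]{mena2026} Mena, G. (2026). On model-based clustering with entropic optimal transport. arXiv:2605.03240.
\bibitem[Mena et~al.(2020)]{mena2020} Mena, G., Nejatbakhsh, A., Varol, E., and Niles-Weed, J. (2020). Sinkhorn EM: an expectation-maximization algorithm based on entropic optimal transport. arXiv:2006.16548.
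\bibitem[Nutz(2021)]{nutz2021} Nutz, M. (2021). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.
\bibitem[Tarpey and Flury(1996)]{tarpey1996} Tarpey, T. and Flury, B. (1996). Self-consistency: a fundamental concept in statistics. \emph{Statistical Science}, 11(3):229--243.
\bibitem[Weinberger and Bresler(2021)]{weinberger2021} Weinberger, N. and Bresler, G. (2021). The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. arXiv:2103.15653.
\bibitem[Xu et~al.(2018)]{xu2018} Xu, J., Hsu, D., and Maleki, A. (2018). Benefits of over-parameterization with EM. arXiv:1810.11344.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

Let $h(x)=(\theta^*_{k_1+1}-x)_+$. By \eqref{eq:grad}, stationarity means $\theta_J=\E_\pi[Y\mid J]$, where $J$ is uniform on $[K]$. Jensen's inequality and the bound $h(x+z)\le h(x)+(-z)_+$ give
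\begin{equation}\label{eq:upper}
\sum_kh(\theta_k)\le K\,\E h(Y)=\sum_k\E h(\theta_k^*+\sigma Z)\le\sum_kh(\theta_k^*)+\frac{K\sigma}{\sqrt{2\pi}}.
\end{equation}
The function $h$ is nonnegative and $1$-Lipschitz. It is at least $\Delta$ at the first $k_1$ true centers and zero at the others. The covering map $\tau$ takes every value in $[k_1]$, with $|I|-k_1$ repetitions. Hence
\begin{equation}\label{eq:lower}
\sum_kh(\theta_k)\ge\sum_{i\in I}\big(h(\theta^*_{\tau(i)})-\delta\big)\ge\sum_kh(\theta_k^*)+(|I|-k_1)\Delta-|I|\delta.
\end{equation}
Comparing the two displays and using \eqref{eq:sep}, we get $|I|\delta\ge(|I|-k_1)\Delta-K\sigma/\sqrt{2\pi}\ge\gamma|I|\Delta$. \qed

\medskip
For $d>1$, replace $Y$, $\theta_k$ and $\theta_k^*$ by their inner products with a fixed unit vector. The identity $\theta_J=\E_\pi[Y\mid J]$ is preserved and the noise is again $\sigma Z$, so the proof is unchanged. Ties among the projected true centers on either side of the gap do no harm.

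\section{Proofs for Section \ref{sec:two}}\label{app:two}

Replacing $Y$ by $-Y$ exchanges $\alpha^*$ and $1-\alpha^*$, and leaves both losses and both algorithms unchanged. We may thus assume $\alpha^*\ge1/2$. Write $Y=\theta^*S+Z$, where $S\in\{-1,1\}$ is independent of $Z$ and equals $1$ with probability $\alpha^*$. Put $b^*=\frac12\log\frac{\alpha^*}{1-\alpha^*}\ge0$.

By \eqref{eq:resp}, the difference $\Psi_1(Y)-\Psi_2(Y)$ equals
\[
T_\theta=\tanh(\theta Y+b(\theta))\ \text{ for SEM},\qquad U_\theta=\tanh(\theta Y+b^*)\ \text{ for EM}.
\]
The intercept $b(\theta)$ is fixed by the marginal constraint
\begin{equation}\label{eq:mass}
\E T_\theta=\E S.
\end{equation}
It is unique and continuous in $\theta$, since $\E\tanh(\theta Y+b)$ is jointly continuous and increases strictly from $-1$ to $1$ in $b$. Bayes' rule gives $U_{\theta^*}=\E[S\mid Y]$. Therefore $b(\theta^*)=b^*$ and $T_{\theta^*}=\E[S\mid Y]$.

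The updates of SEM and EM are, respectively,
\[
f(\theta)=\E[YT_\theta],\qquad g(\theta)=\E[YU_\theta].
\]
They satisfy $f(\theta^*)=g(\theta^*)=\E[YS]=\theta^*$. By \eqref{eq:grad} we have $\Ll'(\theta)=\theta-f(\theta)$, and direct differentiation gives $\ell'(\theta)=\theta-g(\theta)$.

\subsection{Proof of Theorem \ref{thm:rate}, equation \eqref{eq:rate}}

\begin{lemma}\label{lem:cross}
If $v$ is nondecreasing and $v(Y)$ is integrable, then $\E[v(Y)T_\theta]$ is nondecreasing in $\theta$.
\end{lemma}

\begin{proof}
For $\theta<\theta'$, the lines $\theta y+b(\theta)$ and $\theta'y+b(\theta')$ cross at one point $y_0$. Thus $(v(Y)-v(y_0))(T_{\theta'}-T_\theta)\ge0$. Take expectations, and note that $\E(T_{\theta'}-T_\theta)=0$ by \eqref{eq:mass}.
\end{proof}

Define the soft classification error
\[
r(\theta)=\E[1-ST_\theta]=1-\E[T_{\theta^*}T_\theta].
\]
It is nonincreasing, by Lemma \ref{lem:cross} with $v(Y)=T_{\theta^*}$. Gaussian integration by parts in $Z$ gives $f(\theta)=\theta^*\E[ST_\theta]+\theta\,\E[1-T_\theta^2]$, which rearranges to
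\[
f(\theta)-\theta^*=(\theta-\theta^*)\,r(\theta)-\theta\,\E\big[T_\theta(T_\theta-T_{\theta^*})\big].
\]
Fix $\theta>0$ with $\theta\ne\theta^*$. Apply Lemma \ref{lem:cross} with $v(Y)=Y$ and with $v(Y)=T_\theta$. It shows that the left side and the last expectation are both nonnegative after division by $\theta-\theta^*$. Hence
\begin{equation}\label{eq:contract}
0\le\frac{f(\theta)-\theta^*}{\theta-\theta^*}\le r(\theta).
\end{equation}

It remains to bound $r$. The constraint \eqref{eq:mass} says that $\E[S(1-ST_\theta)]=0$. So the events $S=1$ and $S=-1$ each contribute exactly half of $r(\theta)$. Since $1-\tanh u=e^{-u}/\cosh u\le e^{-u}$, we have
\[
1-ST_\theta\le\exp\big(-\theta\theta^*-\theta SZ-Sb(\theta)\big).
\]
Integrating over each of the two events yields
\[
\frac{r(\theta)}2\le\alpha^*e^{-b(\theta)}e^{\theta^2/2-\theta\theta^*},\qquad
\frac{r(\theta)}2\le(1-\alpha^*)e^{b(\theta)}e^{\theta^2/2-\theta\theta^*}.
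\]
Multiplying these bounds and taking square roots,
\[
r(\theta)\le2\sqrt{\alpha^*(1-\alpha^*)}\,e^{\theta^2/2-\theta\theta^*}.
\]

Let $m=\min\{\theta^0,\theta^*\}$. As $m\theta^*\ge m^2$, we get $r(\theta)\le r(m)\le\rho<1$ for all $\theta\ge m$. By \eqref{eq:contract} and induction, the iterates stay between $\theta^0$ and $\theta^*$, and each step multiplies the error by at most $\rho$. \qed

\subsection{Proof of Theorem \ref{thm:rate}, equation \eqref{eq:fast}}

If $\alpha^*=1/2$, then $Y$ is symmetric, so $b(\theta)=0=b^*$ and $f=g$. In the remaining case we compare the two maps.

\begin{lemma}\label{lem:compare}
Let $\alpha^*>1/2$. Then $f>g$ on $(-\infty,0)$ and $f\le g$ on $[\theta^*,\infty)$. Moreover, $f\ge g$ on $[\tf,\theta^*]$ for some $\tf\in(0,\theta^*)$.
\end{lemma}

\begin{proof}
For $b>0$, the function
\[
\Lambda(x,b)=\log\frac{\cosh(b+x)}{\cosh(b-x)}=2\operatorname{artanh}(\tanh x\,\tanh b)
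\]
is odd and strictly increasing in $x$. The density of $Y$ is $C\cosh(\theta^*y+b^*)\phi(y)$ for a constant $C>0$. Using \eqref{eq:mass} and the identity $\tanh u-\tanh u'=\sinh(u-u')/(\cosh u\cosh u')$, we find
\[
\E[T_\theta-U_\theta]=\E[T_{\theta^*}-U_\theta]=C\int\frac{\sinh((\theta^*-\theta)y)}{\cosh(\theta y+b^*)}\,\phi(y)\,dy.
\]
Pair $y>0$ with $-y$. The difference $\cosh(b^*+\theta y)-\cosh(b^*-\theta y)$ has the sign of $\theta$, so the integral has the sign of $\theta(\theta-\theta^*)$. The left side has the sign of $b(\theta)-b^*$. Thus
\begin{equation}\label{eq:sign}
\operatorname{sign}(b(\theta)-b^*)=\operatorname{sign}\big(\theta(\theta-\theta^*)\big).
\end{equation}

The same identity gives $f(\theta)-g(\theta)=C\sinh(b(\theta)-b^*)\,W(\theta)$, where
\[
W(\theta)=\int_0^\infty y\big(w(y)-w(-y)\big)\phi(y)\,dy,\qquad
w(y)=\frac{\cosh(\theta^*y+b^*)}{\cosh(\theta y+b^*)\cosh(\theta y+b(\theta))}.
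\]
For $y>0$, the integrand has the sign of
\begin{equation}\label{eq:ratio}
\log\frac{w(y)}{w(-y)}=\Lambda(\theta^*y,b^*)-\Lambda(\theta y,b^*)-\Lambda(\theta y,b(\theta)).
\end{equation}
If $\theta<0$, then $b(\theta)>b^*>0$ and \eqref{eq:ratio} is positive, so $f(\theta)>g(\theta)$. If $\theta\ge\theta^*$, then $b(\theta)\ge b^*>0$ and \eqref{eq:ratio} is negative, so $W(\theta)<0$ and $f(\theta)\le g(\theta)$. Finally, $W$ is continuous by dominated convergence, so it stays negative on some interval $[\tf,\theta^*]$ with $0<\tf<\theta^*$. There $b(\theta)\le b^*$ by \eqref{eq:sign}, and so $f(\theta)\ge g(\theta)$.
\end{proof}

The map $g$ is increasing, because $g'(\theta)=\E[Y^2(1-U_\theta^2)]$. We have also seen that the SEM iterates stay between $\theta^0$ and $\theta^*$. If $\theta^0\ge\theta^*$, then $\theta^*\le\theta^t_{SEM}\le\theta^t_{EM}$ for all $t$, by induction:
\[
\theta^*\le f(\theta^t_{SEM})\le g(\theta^t_{SEM})\le g(\theta^t_{EM}).
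\]
If $\tf\le\theta^0\le\theta^*$, the same induction holds with all inequalities reversed. \qed

\subsection{Proof of Theorem \ref{thm:unique}}

We have $f(0)=g(0)=(2\alpha^*-1)^2\theta^*$, so neither set contains $1/2$. Put $R=\theta^*+1$. Since $|g|\le\E|Y|<R$, we have $g(\theta)>\theta$ for $\theta\le-R$. Define the continuous function
\[
D(\alpha^*)=\min_{-R\le\theta\le0}\big(g(\theta)-\theta\big),\qquad 1/2\le\alpha^*<1.
\]

Let $\alpha^*>1/2$. If $\alpha^*\in A_\ell$, then $D(\alpha^*)>0$ by the intermediate value theorem. On the other hand, $D(\alpha^*)\ge0$ already implies $\alpha^*\in A_{\Ll}$. Indeed, Lemma \ref{lem:compare} then gives $f(\theta)>g(\theta)\ge\theta$ for $\theta<0$. Also $f(0)>0$, and \eqref{eq:rate} shows that $\theta^*$ is the only positive fixed point of $f$.

Thus $A_\ell\subseteq A_{\Ll}$, and any zero of $D$ in $(1/2,1)$ belongs to $A_{\Ll}\setminus A_\ell$. At $\alpha^*=1/2$ we have $g(0)=0$ and $g'(0)=\E Y^2>1$, so $D(1/2)<0$. As $\alpha^*\to1$ we have $b^*\to\infty$, so $g\to\theta^*$ uniformly on $[-R,0]$ and $D\to\theta^*>0$. Hence such a zero exists. \qed

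\section{Proofs of the refinements}\label{app:extra}

\subsection{Proof of Proposition \ref{prop:log}}

Repeat Appendix \ref{app:local} with $h(x)=(c-x)_+$, where $c=\theta^*_{k_1+1}-s\sigma$. In \eqref{eq:lower}, $\Delta$ becomes $\Delta-s\sigma$. Every true center is at distance at least $s\sigma$ from $c$, so
\[
\E h(\theta_k^*+\sigma Z)-h(\theta_k^*)=\E\big(\sigma Z-|c-\theta_k^*|\big)_+\le\sigma\E[Z1_{Z>s}]=\sigma\phi(s).
\]
The last term of \eqref{eq:upper} therefore becomes $K\sigma\phi(s)$, which proves the first claim. For the second, take $s=\sqrt{2\log K}$. Then $K\phi(s)<1/2\le(|I|-k_1)/2$ and $\sigma(s+1/2)\le\Delta/2$, so $|I|\delta\ge(|I|-k_1)\Delta/2$. \qed

\subsection{Proof of Proposition \ref{prop:fast}}

We may assume $b^*>0$. Let $\theta=\lambda\theta^*$ with $(\sqrt5-1)/2\le\lambda\le1$. By the proof of Lemma \ref{lem:compare}, it suffices to show that \eqref{eq:ratio} is nonpositive for $y>0$.

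The variable $V=\theta^*Y+b^*$ has density proportional to $\cosh(u)\,\phi((u-b^*)/\theta^*)$, which is larger at $u>0$ than at $-u$. Hence $\E\tanh(\lambda V)\le\E\tanh V=\E S$. By \eqref{eq:mass}, this means $b(\theta)\ge\lambda b^*$.

On $[0,\infty)^2$, the function $\Lambda$ is symmetric, nondecreasing in each argument, and zero on the axes. It is concave in each argument, since $\partial_x^2\Lambda=\cosh^{-2}(b+x)-\cosh^{-2}(b-x)\le0$. With $x=\theta^*y$, it follows that
\[
\Lambda(\lambda x,b^*)+\Lambda(\lambda x,b(\theta))\ge\Lambda(\lambda x,b^*)+\Lambda(\lambda x,\lambda b^*)\ge(\lambda+\lambda^2)\Lambda(x,b^*).
\]
Since $\lambda+\lambda^2\ge1$, the expression \eqref{eq:ratio} is nonpositive. \qed

\end{document}
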